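# Drift and last-iterate gap of outer-approximate projection methods for the convex feasibility problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate method of alternating projections (AMAP) projects exactly onto one closed convex set and uses outer-approximate projections, with a fixed parameter $\gamma<1$, onto another. We determine the cost of this replacement when no error bound is assumed. If the sets meet within distance $R$ of the starting point, AMAP stays forever within $\sqrt{\gamma/(1-\gamma)}\,R$ of the exact method, and this is asymptotically sharp as $\gamma\to0$. Nevertheless, $\gamma$ changes the exponent of convergence. For $0<\gamma<1$ and unrestricted dimension, the worst-case infeasibility of the $N$-th iterate has exact order $RN^{-(1-\gamma)/2}$. For sets at distance $g>0$, starting from a nearest point, it has exact order $gN^{\gamma/2}$. In fixed dimension the loss is bounded by a factor exponential in the dimension. The circumcentered method CARM admits neither a uniform drift bound vanishing with $\gamma$ nor a uniform last-iterate rate.

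## 1 Introduction

Given closed convex sets $K,U\subset\mathbb R^n$, the convex feasibility problem asks for a point of $K\cap U$ or, if there is none, for a point of $U$ nearest to $K$. The Method of Alternating Projections (MAP) handles both cases [5, 6]. The *gap* $\operatorname{dist}(x^N,K)$ of its iterates $x^N\in U$ decreases to the distance $g$ between the sets. For intersecting sets the worst-case gap has order $N^{-1/2}$ [15].

Building on Fukushima [9], Araújo [1] replaces the projection onto $K$ by a projection onto a separating hyperplane that leaves at most a fraction $\gamma$ of the distance to $K$. This turns MAP into AMAP, and the Circumcentered-Reflection Method (CRM) into CARM. Both methods converge when the sets meet, and they do so linearly under an error bound [1, 2]. However, as pointed out in [1], nonexpansivity is lost.

We ask how much of the behavior of the exact methods is lost with it. Does the approximate method compute nearly the same point? Is its last iterate nearly as feasible? For AMAP the first answer is yes and the second is no. Write $R=\operatorname{dist}(x^0,K\cap U)$ when the sets meet.

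- The distance between AMAP and MAP iterates, which we call the *drift*, never exceeds $\sqrt{\gamma/(1-\gamma)}\,R$. A single step can already cause a drift of $\sqrt\gamma\,R$ (Theorem 4.1).
- For $0<\gamma<1$, the worst-case gap of $x^N$ over all dimensions has order $RN^{-(1-\gamma)/2}$. For disjoint sets and a starting point nearest to $K$, it has order $gN^{\gamma/2}$. Upper and lower bounds agree up to constants depending only on $\gamma$ (Theorems 5.1 and 5.3).
- If $\dim U=m$, the last gap exceeds the best previous one by at most a factor exponential in $m$, and exponential growth does occur for $\gamma>0$ (Theorem 5.4 and Proposition 5.5).

For CARM both answers are no, already in dimension four.

Earlier analyses of inexact projection methods assume summable errors [3, 7], or derive rates from transversality or error bounds [1, 2, 4, 8, 12]. Here the errors need not be summable and the sets are arbitrary. We know of no previous drift bound or sharp last-iterate bound in this setting.

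Our techniques are closest to those used for the last iterate of the subgradient method. Comparison with past iterates appears in Shamir and Zhang [13], and its weighted form is due to Zamani and Glineur [14]. Worst-case examples that keep opening new coordinates appear in [10, 14]. The role of the dimension was raised by Koren and Segal [11]. In those works the last iterate loses a logarithm, whereas here it loses a power of $N$ determined by $\gamma$.

Section 2 fixes the definitions, and Section 3 gives the basic estimates. Sections 4 and 5 treat the drift and the gap of AMAP. Section 6 turns to CARM, and Section 7 lists open questions.

## 2 Preliminary concepts

Previously known statements are labeled as facts.

### 2.1 Notation

Throughout, $K,U\subset\mathbb R^n$ are nonempty, closed and convex, $\gamma\in[0,1)$, and
$$\theta:=1-\gamma,\qquad d(x):=\operatorname{dist}(x,K),\qquad g:=\inf_{z\in U}d(z).$$
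The function $d$ is convex and $1$-Lipschitz. Inequalities between vectors are coordinatewise, and $e_j$ is the $j$-th canonical vector.

**Fact 2.1** (Orthogonal projections; see [1, Section 2]). *The projector $P_X$ onto a nonempty closed convex set $X$ is nonexpansive. For $y\in X$,*
$$\langle x-P_Xx,y-P_Xx\rangle\le0\quad\text{and}\quad\|P_Xx-y\|^2\le\|x-y\|^2-\|x-P_Xx\|^2.$$

### 2.2 AMAP and CARM

**Definition 2.2** (Outer-approximate projection [1, Definition 4.1]). A point $p$ is a *$\gamma$-outer-approximate projection* of $x$ onto $K$ if

(i) $d(p)\le\gamma d(x)$;

(ii) $\langle x-p,y-p\rangle\le0$ for all $y\in K$.

An *AMAP sequence* starts at $x^0\in U$ and satisfies $x^{k+1}=P_Up^k$, where $p^k$ is any $\gamma$-outer-approximate projection of $x^k$. The choice $p^k=P_Kx^k$ is always admissible and gives MAP. We write
$$d_k:=d(x^k),\qquad t_k:=\|x^k-p^k\|,\qquad r_k:=\|p^k-x^{k+1}\|.$$

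When $U$ is an affine subspace meeting $K$, CARM moves from $x\in U$ to the circumcenter of $x$, $2p-x$ and the reflection of $2p-x$ through $U$. The choice $p=P_Kx$ gives CRM.

**Fact 2.3** (The CARM step [1, Lemma 5.1]). *CARM fixes the points of $K\cap U$. It sends $x\in U\setminus K$ to its projection onto $\{y\in U\mid\langle x-p,y-p\rangle=0\}$.*

## 3 Estimates for outer-approximate projections

We first measure the loss of nonexpansivity.

**Lemma 3.1** (Near nonexpansivity). *Let $p$ be a $\gamma$-outer-approximate projection of $x$. For every $y\in\mathbb R^n$,*
$$\|p-P_Ky\|^2\le\|x-y\|^2+2\gamma\,d(x)d(y).\tag{3.1}$$
*Moreover, $\nu:=\|p-P_Kx\|^2$ satisfies*
$$\nu\le\gamma d(x)^2\quad\text{and}\quad\|x-p\|^2+d(x)^2\ge\nu+2\theta d(x)^2.\tag{3.2}$$

*Proof.* Let $q=P_Ky$. By Fact 2.1 and property (i),
$$\langle y-q,p-q\rangle\le\langle y-q,p-P_Kp\rangle\le\gamma d(x)d(y).\tag{3.3}$$
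Take the inner product of $p-q=(x-y)+(p-x)+(y-q)$ with $p-q$. The middle term is nonpositive by (ii), so
$$\|p-q\|^2\le\langle x-y,p-q\rangle+\gamma d(x)d(y).$$
Since $2\langle x-y,p-q\rangle\le\|x-y\|^2+\|p-q\|^2$, we get (3.1). Taking $y=x$ gives the first part of (3.2). For the second part, apply (3.3) with $y=x$ to the identity $\|x-p\|^2=d(x)^2+\nu-2\langle x-q,p-q\rangle$. □

The next lemma does not require the sets to meet.

**Lemma 3.2** (One AMAP step). *For every AMAP sequence and every $z\in U$,*
$$t_k\ge\theta d_k,\qquad r_k^2\ge\theta d_{k+1}^2-\theta\gamma d_k^2,\tag{3.4}$$
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-t_k^2-r_k^2+2t_kd(z),\tag{3.5}$$
$$\|x^{k+1}-z\|^2+\theta d_{k+1}^2\le\|x^k-z\|^2+\theta\gamma d_k^2+d(z)^2.\tag{3.6}$$

*Proof.* Property (i) gives $d_k\le t_k+\gamma d_k$ and $d_{k+1}\le\theta(r_k/\theta)+\gamma d_k$. By convexity of the square, $d_{k+1}^2\le r_k^2/\theta+\gamma d_k^2$. This proves (3.4).

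By (ii), $\langle x^k-p^k,z-p^k\rangle\le\langle x^k-p^k,z-P_Kz\rangle\le t_kd(z)$. Hence
$$\|p^k-z\|^2\le\|x^k-z\|^2-t_k^2+2t_kd(z),$$
and Fact 2.1 for $U$ yields (3.5). Finally, (3.6) follows from (3.4), (3.5) and $2t_kd(z)-t_k^2\le d(z)^2$. □

Summing (3.6) gives, for $j<N$ and $z\in U$,
$$\|x^N-z\|^2+\theta^2\sum_{k=j+1}^Nd_k^2\le\|x^j-z\|^2+\theta\gamma(d_j^2-d_N^2)+(N-j)d(z)^2.\tag{3.7}$$
In particular, the best iterate is well behaved:
$$\min_{1\le k\le N}d_k^2\le\frac1{\theta^2}\left(\frac{\|x^0-z\|^2+\theta\gamma d_0^2}{N}+d(z)^2\right).\tag{3.8}$$

## 4 Drift of AMAP

When the sets meet, AMAP and MAP both converge [1, Theorem 6.3]. We show that, to leading order in $\gamma$, all the errors together move the iterates no more than one error can.

**Theorem 4.1** (AMAP shadows MAP). *Assume $K\cap U\ne\emptyset$. Let $(x^k)$ and $(y^k)$ be AMAP and MAP sequences with $x^0=y^0$, and let $R=\operatorname{dist}(x^0,K\cap U)$. Then*
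$$\sup_k\|x^k-y^k\|\le\sqrt{\frac{\gamma}{1-\gamma}}\;R.$$
*There is an instance with $R=1$ in which $\|x^1-y^1\|=\sqrt\gamma$ and the two limits are at distance $\sqrt{\gamma(1-\gamma)}$.*

*Proof.* Summing (3.5) with $z=P_{K\cap U}x^0$ gives $\sum_{k\ge0}(t_k^2+r_k^2)\le R^2$. By (3.4),
$$2\theta^2\sum_{k\ge1}d_k^2\le R^2-t_0^2+\theta\gamma d_0^2.$$
The same estimate for MAP, with parameter $0$, reads $2\sum_{k\ge1}d(y^k)^2\le R^2-d_0^2$.

Let $\nu=\|p^0-P_Kx^0\|^2$, so that $\|x^1-y^1\|^2\le\nu$. By (3.1) and the nonexpansivity of $P_U$,
$$\|x^{k+1}-y^{k+1}\|^2-\|x^k-y^k\|^2\le2\gamma d_kd(y^k)\le\frac\gamma\theta\left(\theta^2d_k^2+d(y^k)^2\right).$$
Summing over $k\ge1$,
$$\sup_k\|x^k-y^k\|^2\le\frac\gamma\theta R^2+\nu-\frac\gamma{2\theta}\left(t_0^2+d_0^2-\theta\gamma d_0^2\right).$$
By (3.2), the subtracted term is at least
$$\frac{\gamma}{2\theta}\nu+\left(1-\frac\gamma2\right)\gamma d_0^2\ge\nu.$$
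This proves the bound.

For the instance, take $K=\mathbb R^2_+$, $U=\mathbb R^2$, $x^0=(0,-1)$ and $p^0=(\sqrt{\gamma\theta},-\gamma)$. Then $d(p^0)=\gamma$. The vector $x^0-p^0$ is nonpositive and orthogonal to $p^0$, so (ii) holds. Continuing with exact projections, AMAP ends at $(\sqrt{\gamma\theta},0)$, while $y^k=0$ for $k\ge1$. □

## 5 Last-iterate gap of AMAP

### 5.1 Upper bound

The gaps of AMAP need not decrease, so (3.8) does not control $d_N$. We apply (3.6) to a point $z$ that gradually absorbs the iterates, in the spirit of [14].

**Theorem 5.1** (Last-iterate bound). *For every AMAP sequence, every $z\in U$ and every $N\ge1$,*
$$d_N^2\le\frac{3N^\gamma}{1-\gamma}\left(\frac{\|x^0-z\|^2}{N}+d(z)^2\right).$$
*In particular, $d_N\le\sqrt{3/\theta}\,N^{-(1-\gamma)/2}\operatorname{dist}(x^0,K\cap U)$ if the sets meet, and $d_N\le\sqrt{3/\theta}\,N^{\gamma/2}g$ if $d_0=g$.*

*Proof.* For $0\le k\le N-1$, put $\beta_k=2(N-k)-1$ and $\varepsilon_k=\theta/\beta_k$. Define points of $U$ by
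$$z^0=z,\qquad z^{k+1}=\frac{z^k+\varepsilon_kx^{k+1}}{1+\varepsilon_k},$$
and set
$$V_k=\|x^k-z^k\|^2+\theta\gamma d_k^2+\beta_kd(z^k)^2.$$

We claim that $(1+\varepsilon_k)^2V_{k+1}\le V_k$ for $k\le N-2$. Abbreviate $\beta=\beta_k\ge3$, $\varepsilon=\varepsilon_k$, $F=d(z^k)$ and $D=d_{k+1}$. By convexity of $d$,
$$(1+\varepsilon)^2V_{k+1}\le\|x^{k+1}-z^k\|^2+(1+\varepsilon)^2\theta\gamma D^2+(\beta-2)(F+\varepsilon D)^2.$$
Since $(F-(\beta-2)\varepsilon D)^2\ge0$, the last term is at most $(\beta-1)F^2+(\beta-1)(\beta-2)\varepsilon^2D^2$. Using (3.6) at $z^k$, and then $\theta=\beta\varepsilon$, we obtain
$$\begin{aligned}(1+\varepsilon)^2V_{k+1}-V_k&\le\left[-\theta+(1+\varepsilon)^2\theta\gamma+(\beta-1)(\beta-2)\varepsilon^2\right]D^2\\&=\left[(2\gamma-3)\beta+2+\theta\gamma\right]\varepsilon^2D^2\le0.\end{aligned}$$
This proves the claim.

Since $\beta_{N-1}=1$, inequality (3.6) also gives $\theta d_N^2\le V_{N-1}$. For $s\ge0$ we have $(1+\theta s)^2\ge1+2\theta s\ge(1+2s)^\theta$. Therefore
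$$\prod_{k=0}^{N-2}(1+\varepsilon_k)^2\ge\prod_{j=1}^{N-1}\left(\frac{2j+3}{2j+1}\right)^\theta=\left(\frac{2N+1}3\right)^\theta\ge\frac23N^\theta,$$
and so $\theta d_N^2\le\frac32N^{-\theta}V_0$. Finally, $\theta\gamma\le\frac14$ and $d_0\le\|x^0-z\|+d(z)$ give $V_0\le2\|x^0-z\|^2+2Nd(z)^2$. □

### 5.2 Worst-case examples

The factor $N^{\gamma/2}$ is needed already for a hyperplane and a translated simplicial cone. For $c\in\mathbb R^m$ with positive entries and $g\ge0$, let $\varphi(x)=g+\langle c,x\rangle$ and
$$K=\{(x,s)\in\mathbb R^m\times\mathbb R\mid x\ge0,\ s\ge\varphi(x)\},\qquad U=\mathbb R^m\times\{0\}.\tag{5.1}$$
We identify $x$ with $(x,0)$. The sets are at distance $g$, attained at the origin, and $K\cap U=\{0\}$ if $g=0$.

The following lemma describes steps that raise one coordinate while the earlier ones decrease.

**Lemma 5.2** (Admissible steps). *Fix $j\le m$. Let $\bar c=(c_1,\dots,c_{j-1},0,\dots,0)$ and $\psi(x)=g+\langle\bar c,x\rangle$. If $x\ge0$ is supported on the first $j$ coordinates, then*
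$$d(x)\ge\varphi(x)\big/\sqrt{1+\|\bar c\|^2+c_j^2}.\tag{5.2}$$
*Suppose further that $r>0$, $u\ge0$, $x^+:=x-r\bar c+ue_j\ge0$, and*

(a) $u\,x_j^+\le r\,(\psi(x^+)-r)$;

(b) $\varphi(x^+)-r\le\gamma\varphi(x)\big/\sqrt{1+\|\bar c\|^2+c_j^2}$.

*Then $p=(x^+,r)$ is a $\gamma$-outer-approximate projection of $x$, so $x\mapsto x^+$ is an AMAP step.*

*Proof.* The set $K$ lies in the halfspace $\{(y,s)\mid s\ge g+\sum_{i\le j}c_iy_i\}$, which gives (5.2).

Let $v=\bar c-(u/r)e_j$. Then $v\le c$ and $(x,0)-p=r(v,-1)$. Condition (a) says that $r\le g+\langle v,x^+\rangle$. For $(y,s)\in K$ we thus have
$$\langle v,y\rangle-s\le-g\le\langle v,x^+\rangle-r,$$
which is (ii). We also have $r\le\varphi(x^+)$, so $d(p)\le\varphi(x^+)-r$. Now (b) and (5.2) give (i). □

The conditions do not involve $c_{j+1},\dots,c_m$. We may therefore choose the entries of $c$, and their number, as the sequence is built.

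**Theorem 5.3** (Sharpness of the exponent). *For each $\gamma\in(0,1)$ there is $\kappa>0$ such that, for every $N\ge1$, each of the following occurs for some sets of the form (5.1) and some AMAP sequence:*

(i) $g=0$ *and* $d_N\ge\kappa N^{-(1-\gamma)/2}\operatorname{dist}(x^0,K\cap U)>0$;

(ii) $d_0=g=1$ *and* $d_N\ge\kappa N^{\gamma/2}$.

*Proof.* Put $b=\gamma/(2-\gamma)\in(0,1)$, $q_*=\lceil28/\gamma\rceil$ and $\tau_*=q_*^3$. Note that $1+b=2/(2-\gamma)$ and $b/(1+b)=\gamma/2$.

We proceed in stages, each opening one coordinate. Before coordinate $j$ is opened, we have a point $x$ supported on the earlier coordinates and a number $T>0$. With $f=\varphi(x)$, they satisfy
$$x\ge T\bar c,\qquad T\|\bar c\|^2\le bf.\tag{5.3}$$
Let $\tau=T/f$. The construction stops as soon as $\tau<\tau_*$.

*Definition of a stage.* Suppose $\tau\ge\tau_*$. Set
$$q=\lfloor\tau^{1/3}\rfloor\ge q_*,\qquad\ell=q^2-1,\qquad r=(\theta+4/q)f\le f,\qquad\delta=\frac{\ell r}{T}\le\frac1q.$$
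For $0\le i\le\ell$, let
$$\xi_i=\sqrt{2rf(\gamma-5/q)}\,\left(\sqrt{i+1}-1\right).$$
Choose $c_j=\xi_\ell/((2-\gamma)T)$. The stage consists of the $\ell$ steps through the points
$$x^{(i)}=x-ir\bar c+\xi_ie_j,$$
which are nonnegative by (5.3).

We have $\xi_\ell^2=2\gamma\mu\delta Tf$, where
$$\mu=\left(1-\frac5{\gamma q}\right)\frac{q-1}{q+1},\qquad\frac34\le1-\frac7{\gamma q}\le\mu\le1.$$
Consequently,
$$c_j\xi_\ell=2b\mu\delta f,\qquad Tc_j^2=b(1+b)\mu\delta f.\tag{5.4}$$

*The steps are admissible.* By (5.3) and (5.4),
$$(1-1/q)f\le\psi(x^{(i)})\le\varphi(x^{(i)})\le(1+2/q)f,\qquad\|\bar c\|^2+c_j^2\le\frac3\tau\le\frac1q.$$
Since $(\sqrt{i+1}-\sqrt i)(\sqrt{i+1}-1)\le\frac12$,
$$(\xi_i-\xi_{i-1})\xi_i\le rf(\gamma-5/q)=r\big((1-1/q)f-r\big),$$
which gives (a). In (b), the left side is at most $(\gamma-2/q)f$. The right side is at least $\gamma(1-1/q)^2f\ge(\gamma-2/q)f$. So Lemma 5.2 applies to every step.

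*The conditions (5.3) persist.* Let $T'=(1-\delta)T$ and $f'=\varphi(x^{(\ell)})=f-\delta T\|\bar c\|^2+c_j\xi_\ell$. Then
$$f\le\big(1+b(2\mu-1)\delta\big)f\le f'\le(1+2\delta)f.\tag{5.5}$$
We have $x^{(\ell)}\ge T'(\bar c+c_je_j)$, because $\ell r=\delta T$ and $\xi_\ell\ge Tc_j$. Moreover,
$$T'\left(\|\bar c\|^2+c_j^2\right)\le bf\big(1+((1+b)\mu-1)\delta\big)\le bf',$$
because $(1+b)\mu-1\le b(2\mu-1)$ when $\mu\le1$.

*Number of steps.* Let $\tau'=T'/f'$. By (5.5), $\delta\tau\le\tau-\tau'\le3\delta\tau$. Since $\delta\tau=\ell r/f\in[\theta\ell,\ell]$, this gives $\theta\ell\le\tau-\tau'\le3\ell$.

Start with $f=1$ and $T=\tau_0\ge\tau_*$. The construction then stops with $\tau_*/8\le\tau<\tau_*$, after a total of $N'$ steps, where
$$\frac{\tau_0-\tau_*}3\le N'\le\frac{\tau_0}\theta.\tag{5.6}$$

*Growth of the gap.* We use $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$. By (5.5),
$$\log\frac{f'(T')^b}{fT^b}\ge-2b(1-\mu)\delta-2\delta^2\ge-\frac{16}{\gamma}\cdot\frac\delta q.$$
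Since $q\ge\tau^{1/3}/2$ and $\delta\le(\tau-\tau')/\tau$, we have $\delta/q\le2\int_{\tau'}^\tau s^{-4/3}ds$. The sum of $\delta/q$ over all stages is therefore at most
$$2\int_{\tau_*/8}^\infty s^{-4/3}ds=\frac{12}{q_*}.$$
So $\log(fT^b)$ decreases by less than $7$ in total.

At the end, $f^{1+b}\tau^b=fT^b\ge e^{-7}\tau_0^b$. Also $\|c\|^2\le b/\tau\le1$ by (5.3). Hence, by (5.2), the final point $x$ satisfies
$$d(x)\ge\frac f{\sqrt2}\ge e^{-8}\left(\frac{\tau_0}{\tau_*}\right)^{\gamma/2}.\tag{5.7}$$

*Proof of (i).* Take $g=0$, $\tau_0=\tau_*+3N$ and $c_1=\sqrt{b/\tau_0}$. Start from $x=e_1/c_1$ with $j=2$ and $T=\tau_0$. Then $f=1$ and (5.3) holds.

By (5.6), $N'\ge N$, and we keep only the last $N$ steps. By (3.5) with $z=0$, the new starting point has norm at most $1/c_1=\sqrt{\tau_0/b}$. Since $\tau_0\le(\tau_*+3)N$, inequality (5.7) gives (i).

*Proof of (ii).* Take $g=1$. If $\theta N<\tau_*$, the constant MAP sequence $x^k=0$ suffices for small $\kappa$. Otherwise, start from $x=0$ with $j=1$ and $T=\tau_0=\theta N$. By (5.6), $N'\le N$. Precede the construction by $N-N'$ exact steps, which remain at the origin, and apply (5.7). □

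The iterates in (i) are pairwise distinct. They are therefore generated by a single outer-approximate projector in the sense of [1], equal to $P_K$ at all other points.

Thus, for intersecting sets, AMAP first reaches a gap of $\varepsilon R$ within $O(\varepsilon^{-2})$ steps by (3.8). In the worst case it needs order $\varepsilon^{-2/(1-\gamma)}$ steps to remain below that level.

### 5.3 Fixed dimension

The dimension in Theorem 5.3 grows with $N$. We now show that this is necessary.

**Theorem 5.4** (Near monotonicity of the gap). *For each $\gamma\in[0,1)$ there is $Q$ such that, if $U$ has affine dimension $m\ge1$, every AMAP sequence satisfies*
$$d_N\le Q^m\min_{k\le N}d_k\quad\text{for all }N.$$

*Proof.* Let $\rho=1+\frac34\theta^2$, and choose an integer $h\ge2$ with $\frac3{16}\theta^2\rho^{h-1}\ge4$. Put $J=4m+1$ and $I=Jh+1\le6hm$.

We may assume $d_N>0$ and, after a translation, $x^N=0$. Let $\lambda_i=(\theta/2)^id_N$. We show that $\min_{k\le N}d_k>\lambda_I$, which proves the theorem with $Q=(2/\theta)^{6h}$.

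Suppose not. For $1\le i\le I$, let $k_i<N$ be the last index up to $N$ with $d_{k_i}\le\lambda_i$. Set
$$w^i=x^{k_i},\qquad n_i=N-k_i,\qquad E_i=\theta^2\sum_{k=k_i+1}^Nd_k^2\ge\theta^2n_i\lambda_i^2>0.$$
By (3.7),
$$\|z\|^2+E_i\le\|w^i-z\|^2+n_id(z)^2\quad\text{for all }z\in U.$$
Taking $z=w^i$, and then $z=w^j$ with $j>i$, yields
$$\|w^i\|^2+E_i\le n_i\lambda_i^2\le E_i/\theta^2,\tag{5.8}$$
$$\|w^j\|^2+\tfrac34E_i\le\|w^i-w^j\|^2.\tag{5.9}$$

The numbers $E_i$ grow geometrically. Indeed, $d_k>\lambda_{i+1}$ for $k_{i+1}<k\le k_i$, so (5.8) gives
$$E_i\le E_{i+1}\le(n_{i+1}-n_i)\lambda_{i+1}^2+n_i\lambda_{i+1}^2\le\frac{E_{i+1}-E_i}{\theta^2}+\frac{E_i}4.$$
Hence $E_{i+1}\ge\rho E_i$.

For $1\le a\le J$, let $v^a$ be the longer of $w^{ah}$ and $w^{ah+1}$. By (5.9) and (5.8),
$$\tfrac3{16}E_{ah}\le\|v^a\|^2\le E_{ah+1}/\theta^2.$$
The choice of $h$ then gives $\|v^{a+1}\|\ge2\|v^a\|$. For $a<a'$, inequality (5.9) also gives $2\langle v^a,v^{a'}\rangle\le\|v^a\|^2$.

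Let $G$ be the Gram matrix of the unit vectors $v^a/\|v^a\|$. We have shown that $G_{aa'}\le2^{-|a-a'|-1}$ for $a\ne a'$, so the positive entries of $G$ sum to at most $2J$. The sum of all entries is nonnegative, whence
$$\operatorname{tr}G^2\le\sum_{a,a'}|G_{aa'}|\le4J.$$
Since $G$ has rank at most $m$, we get $J^2=(\operatorname{tr}G)^2\le m\operatorname{tr}G^2\le4mJ$. This contradicts $J=4m+1$. □

Together with (3.8), Theorem 5.4 restores the order $N^{-1/2}$ for intersecting sets in each fixed dimension. For arbitrary sets it gives $\limsup_kd_k\le Q^mg/\theta$. The exponential dependence on $m$ cannot be removed from the theorem or from this last bound.

**Proposition 5.5** (Recurrent exponential gaps). *Let $\gamma\in(0,1)$, $m\ge1$ and $A<(1-\gamma)^{-m}$. There are sets (5.1) with $g=1$ and a periodic AMAP sequence with $d_0=1$ and $\limsup_kd_k\ge A$.*

*Proof.* Choose $\rho\in(1,1/\theta)$ with $\rho^m>A$, and $\varepsilon>0$ with $\theta\rho<1-2\varepsilon$. For a large integer $L$ and $1\le j\le m$, set
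$$f_j=\rho^{j-1},\quad s_j=(1-2\varepsilon)f_j,\quad\ell_j=L^{m+1-j},\quad\xi_j=\sqrt{\varepsilon\ell_js_jf_j},\quad c_j=\frac{(\rho-1)f_j}{\xi_j}.$$
Start at $0$. For $j=1,\dots,m$ in turn, take $\ell_j$ steps of the form in Lemma 5.2, with $r=s_j$ and $u=\xi_j/\ell_j$.

As $L\to\infty$, we have $\|c\|^2=O(1/L)$. The stages after $j$ lower coordinate $j$ from $\xi_j$ by only $c_j\sum_{i>j}\ell_is_i=O(\xi_j/L)$. So for large $L$ all points are nonnegative, and throughout stage $j$,
$$\psi(x^+)=f_j-O(1/L),\qquad\varphi(x)\le\rho f_j,\qquad\varphi(x^+)\le\varphi(x)+O(1/L).$$
Condition (a) holds for large $L$ because $ux_j^+\le\varepsilon s_jf_j$, while $\psi(x^+)-s_j\to2\varepsilon f_j$. Condition (b) holds for large $L$ because $\theta\rho f_j<s_j$. By (5.2), the final gap is at least $\rho^m-O(1/L)\ge A$.

Now use exact projections. A MAP step from $x$ minimizes $\|y-x\|^2+\varphi(y)^2$ over $y\ge0$. It therefore gives $y=\max\{x-\varphi(y)c,0\}$, where $\varphi(y)\ge1$. The sequence returns to $0$ in finitely many steps, and we repeat the cycle. □

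## 6 Comparing CARM and AMAP

From the same point, a CARM step is at least as close to every solution as an AMAP step [1, Theorem 7.1]. Yet neither Theorem 4.1 nor Theorem 5.1 has an analogue for CARM.

**Proposition 6.1** (CARM does not shadow CRM). *For every $\gamma\in(0,1)$ there is an instance in $\mathbb R^3$ with $\operatorname{dist}(x^0,K\cap U)=1$ in which the CRM sequence and a CARM sequence from $x^0$ have limits at distance $1/2$.*

*Proof.* Let $\alpha=\pi/8$ and $a_\pm=(\pm\sin\alpha,\cos\alpha)$. Put $\sigma_+=1$ and $\sigma_-=1-\gamma/2$. For small $\varepsilon>0$, define
$$H_\pm=\{(x,s)\mid s\ge\varepsilon\sigma_\pm\langle a_\pm,x\rangle\},\qquad K=H_+\cap H_-,\qquad U=\mathbb R^2\times\{0\}.$$
Start at $x^0=(0,1)$. This is a positive combination of $a_+$ and $a_-$, so its nearest solution is $0$.

If $\langle a_\pm,x\rangle>0$, the projection of $x$ onto $H_\pm$ is
$$\big(x+O(\varepsilon^2),\ \varepsilon\sigma_\pm\langle a_\pm,x\rangle+O(\varepsilon^3)\big).$$
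By Fact 2.3, using it as $p$ sends $x$ to its projection onto the line $a_\pm^\perp$. If the sign is the one with the strictly larger value of $\sigma_\pm\langle a_\pm,x\rangle$, then $p\in K$ for small $\varepsilon$, and so $p=P_Kx$.

Hence CRM projects first onto $a_+^\perp$ and then onto $a_-^\perp$. It stops at the solution $\sin\alpha\cos2\alpha\,(-\cos\alpha,-\sin\alpha)$.

On the other hand, $p=P_{H_-}x^0$ satisfies (ii). Moving $p$ vertically into $H_+$ shows that $d(p)/d(x^0)\le\gamma/2+O(\varepsilon^2)$, so (i) holds too. With this first step and an exact second step, CARM stops at $\sin\alpha\cos2\alpha\,(\cos\alpha,-\sin\alpha)$. The two limits are at distance $\frac12\sin4\alpha=\frac12$. □

For the gap, we delay one bad step by means of the parabola in [1, Section 8.1.1]. The example uses exact projections, so it applies to every $\gamma$.

**Proposition 6.2** (CARM has no uniform last-iterate rate). *For every $N\ge1$ and $A<1/2$ there is an instance in $\mathbb R^4$ whose CRM sequence satisfies $d(x^N)>A\operatorname{dist}(x^0,K\cap U)$.*

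*Proof.* First run CRM on the epigraph of $u^2$ and the horizontal axis, from $u_0\in(0,\frac12]$. The projection of $(u_k,0)$ is $(\bar u_k,\bar u_k^2)$ with $0<\bar u_k<u_k$. The tangent there meets the axis at $u_{k+1}=\bar u_k/2$.

Put $\varepsilon=2u_{N-1}^2\le\frac12$, and let
$$K=\{(u,v,w,s)\mid s\ge u^2,\ s\ge\varepsilon v,\ w\le(1+\varepsilon^2)v\},\qquad U=\{s=0\}.$$
Start at $x^0=(u_0,1,1,0)$.

For $k\le N-2$, the projection of $(u_k,1,1,0)$ onto $\{s\ge u^2\}$ has height $4u_{k+1}^2\ge\varepsilon$. It lies in $K$ and is thus the projection onto $K$. Hence $x^k=(u_k,1,1,0)$ for $k\le N-1$.

The projection of $x^{N-1}$ onto $\{s\ge\varepsilon v\}$ is
$$\left(u_{N-1},\frac1{1+\varepsilon^2},1,\frac\varepsilon{1+\varepsilon^2}\right),$$
which also lies in $K$. So $x^N=(u_{N-1},0,1,0)$.

The third constraint gives $d(x^N)\ge(1+(1+\varepsilon^2)^2)^{-1/2}$. Since $0\in K\cap U$, we have $\operatorname{dist}(x^0,K\cap U)\le\sqrt{2+u_0^2}$. The ratio of these two bounds tends to $1/2$ as $u_0\to0$. □

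CRM coincides with Polyak's subgradient method for the $1$-Lipschitz function $d$ on $U$. The example is therefore incompatible with the general last-iterate bound of order $N^{-1/4}$ announced for that method in [15]. The long step occurs where the gradient has norm below $\varepsilon$. No result of [15] is used in our proofs.

## 7 Final remarks

Outer approximations with small $\gamma$ move the trajectory of alternating projections very little, but they lower its dimension-free last-iterate exponent from $1/2$ to exactly $(1-\gamma)/2$. The loss is easy to avoid in practice. Since $\theta d_k\le t_k\le d_k$, returning the iterate with the smallest computed step $t_k$ recovers (3.8) up to a constant depending on $\gamma$.

Three questions remain open here: the exact drift constant for a fixed $\gamma$, the best base $Q$ in Theorem 5.4, and the last-iterate exponent when both projections are outer-approximate.
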